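# A Short Proof of Reconstruction for a Hidden Permutation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose we observe independent Mallows perturbations of a hidden permutation of $n$ elements, and their parameters $\beta_1,\dots,\beta_m$ are given to within a factor $\alpha$. Chierichetti, Dasgupta, Kumar, and Lattanzi proved that the permutation can be recovered in polynomial time, with high probability, if either $\sum_u\min(\beta_u^2,1)$ or the Euclidean norm of the parameters is at least a large constant times $\alpha^2\ln n$. We give a short proof that uses one count of inversions and the inequalities of Markov and Jensen. It needs only that $\sum_u\min(\beta_u^2,\beta_u)$ be this large, which follows from either condition. For bounded $\alpha$, we show that this weaker requirement is necessary up to a constant factor. The same argument proves their upper bound for approximate reconstruction.

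**Keywords and phrases** Mallows model, Rank aggregation, Weighted majority

## 1 Introduction

In the Mallows model [10], the probability of a ranking decays exponentially with the number of pairs on which it disagrees with a hidden permutation. The rate of decay, $\beta$, measures how reliable the ranking is. When rankings come from different people, such as the judges of a competition, it is natural to give each person a separate rate. One then wants to recover the hidden permutation from a single ranking per person.

Chierichetti, Dasgupta, Kumar, and Lattanzi [5] studied this problem. Their main theorem assumes that the parameters are given to within a factor $\alpha$. It states that, for a suitable constant $c$, polynomial-time reconstruction succeeds with probability $1-n^{-\Omega(1)}$ if $\sum_u\min(\beta_u^2,1)\ge c\alpha^2\ln n$ [5, Theorem 8]. The same holds if the Euclidean norm of the parameters is at least $c\alpha^2\ln n$ [5, Corollary 10].

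Their proof has three stages. First, the probability that two elements are swapped is computed from two insertion processes, and is bounded by differentiating the formula and comparing power series. Second, a majority vote with truncated weights is analyzed by Hoeffding's inequality and Cassels' converse of the Cauchy–Schwarz inequality. Third, the norm condition is handled by a case distinction, with a different algorithm when some parameter is large.

In this paper we prove both statements from two short lemmas. The first bounds the odds that a sample orders a pair correctly, directly from the definition of the model. The second bounds the error of the vote, and contains the main simplification. After rescaling, each approximate weight is a fraction $t\in[\alpha^{-2},1]$ of the true parameter. Using it in place of the true parameter replaces an exponential moment $E[Z]$ by $E[Z^t]$, and $E[Z^t]\le E[Z]^t$. This one inequality accounts for the factor $\alpha^2$. It holds for weights of any size, so the truncation and the case distinction disappear, along with the inequalities of Hoeffding and Cassels.

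The argument also proves more. It requires only $\sum_u\min(\beta_u^2,\beta_u)\ge c\alpha^2\ln n$ for some $c>18$. We show that this sum must be $\Omega(\log n)$ for any algorithm to succeed, which for bounded $\alpha$ closes the logarithmic gap in [5]. The two lemmas also give the approximate reconstruction theorem [5, Theorem 20], without its assumption that the algorithm knows the target accuracy. We do not treat the estimation of unknown parameters, or lower bounds for approximate reconstruction.

There is considerable work on the case of equal parameters. Braverman and Mossel [3] studied how to compute the maximum likelihood permutation, and Tang [12] bounded its error by an exponential moment involving the factor $1/\cosh(\beta/2)$ that appears below. The closest argument to ours is that of Caragiannis, Procaccia, and Shah [4]. They show, by exchanging two elements, that every pair is ordered correctly with odds at least $e^\beta$, and then apply Hoeffding's inequality. The shortest proof of the main theorem that we can assemble from earlier work substitutes their exchange for the first stage of [5]. That proof retains the second and third stages, and the odds bound $e^\beta$ does not suffice for approximate reconstruction. Bounds that improve with the distance between the elements were obtained in [5] and by Liu and Moitra [9, Claim 3.12], by estimating an exact expression for the swapping probability.

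Several other ingredients are known. Our inversion count uses the standard fact that rearranging consecutive elements among their positions changes only their internal inversion count; see, e.g., [2]. Weighting votes by log-odds is due to Nitzan and Paroush [11]. With exact weights, our voting lemma is the classical Bhattacharyya bound [7]; see [1, 8] for error bounds for such votes. Our lower bound combines the classical converse of that bound [7] with disjoint adjacent pairs, as used by Fotakis, Kalavasis, and Stavropoulos [6]. Sorting by the outcomes of pairwise votes is as in [5, 6].

## 2 Preliminaries

Throughout, $n\ge2$, and $\pi(i)$ is the position of element $i$ in the permutation $\pi\in S_n$. The Kendall tau distance $\kappa(\pi,\sigma)$ counts the pairs of elements that $\pi$ and $\sigma$ order differently. For $\beta>0$, the Mallows distribution $\mathcal M(\sigma,\beta)$ gives $\pi$ probability proportional to $e^{-\beta\kappa(\pi,\sigma)}$. We write $[p]$ for the indicator of a statement $p$.

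The input consists of independent samples $\pi_u\sim\mathcal M(\sigma,\beta_u)$, for $u=1,\dots,m$, and positive estimates $\hat\beta_u$ satisfying
$$\hat\beta_u/\alpha\le\beta_u\le\alpha\hat\beta_u,$$
where $\alpha\ge1$. As in [5, Section 4], the estimates are fixed numbers. Put
$$\|\vec\beta\|=\Big(\sum_u\beta_u^2\Big)^{1/2},\qquad W=\sum_u\min(\beta_u^2,\beta_u).$$

We need one numerical estimate:
$$\ln\cosh(x/2)\ge\tfrac19\min(x^2,x)\qquad\text{for }x\ge0. \tag{1}$$
For $x\le1$, the left side is at least $\ln(1+x^2/8)\ge x^2/(8+x^2)\ge x^2/9$. The left side is also convex and vanishes at $0$, so for $x\ge1$ it is at least $x$ times its value at $1$.

## 3 The Odds of a Swap

We begin with a single sample and a single pair of elements.

▶ **Lemma 1.** *Let $\pi\sim\mathcal M(\sigma,\beta)$ and $\sigma(j)-\sigma(i)=k\ge1$. Then*
$$\frac{\Pr[\pi(i)<\pi(j)]}{\Pr[\pi(i)>\pi(j)]}\ \ge\ e^{\beta(k+2)/3}\ \ge\ e^\beta .$$

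**Proof.** Relabel the elements so that $\sigma$ is the identity, and let $B=\{i,\dots,j\}$. It suffices to prove the bound after conditioning on the positions of the elements outside $B$ and on the relative order of $i+1,\dots,j-1$. The remaining permutations correspond bijectively to the choices of distinct ranks $a,b\in\{0,\dots,k\}$ for $i$ and $j$ within $B$.

An element outside $B$ is smaller than all of $B$ or larger than all of $B$, so the number of inversions involving such elements does not depend on $(a,b)$. Within $B$, element $i$ is in $a$ inversions and element $j$ is in $k-b$, with the pair $\{i,j\}$ counted twice if $a>b$. Hence
$$\kappa(\pi,\sigma)=\text{constant}+a-b-[a>b].$$
Up to a common factor, each choice with $a>b$ therefore has weight at most $1$, and each choice with $a<b$ has weight $e^{\beta(b-a)}$. There are equally many choices of each kind. So the odds are at least the average of $e^{\beta(b-a)}$ over $a<b$, which is at least $e^\beta$.

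For the stronger bound, note that a uniform pair $a<b$ splits the other $k-1$ ranks into three gaps. By symmetry each gap has mean size $(k-1)/3$, so $b-a$ has mean $(k+2)/3$. By convexity, the average of $e^{\beta(b-a)}$ is at least $e^{\beta(k+2)/3}$. ◀

Exact reconstruction uses only the bound $e^\beta$.

## 4 Reconstruction from Approximate Parameters

We let each sample vote with its estimated parameter as its weight. Say that $i$ *beats* $j$ if
$$\sum_{u=1}^m\hat\beta_u\,\operatorname{sgn}\big(\pi_u(j)-\pi_u(i)\big)>0. \tag{2}$$
Let $r(i)$ be the number of elements that beat $i$. The algorithm outputs the permutation $\hat\sigma$ that sorts the elements by increasing $r(i)$, breaking ties arbitrarily. It uses $O(mn^2)$ additions and comparisons, and does not need to know $\alpha$.

▶ **Lemma 2.** *Let $\gamma_u,w_u>0$ satisfy $w_u/\alpha\le\gamma_u\le\alpha w_u$. Let $X_1,\dots,X_m\in\{-1,1\}$ be independent, with $\Pr[X_u=1]\ge e^{\gamma_u}\Pr[X_u=-1]$. Then*
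$$\Pr\Big[\sum_u w_uX_u\le0\Big]\le\prod_u\cosh(\gamma_u/2)^{-1/\alpha^2}.$$

**Proof.** Let $Z_u=e^{-\gamma_uX_u/2}$. Its mean increases with $\Pr[X_u=-1]$, which is at most $1/(1+e^{\gamma_u})$. Thus
$$E[Z_u]\le\frac{2e^{\gamma_u/2}}{1+e^{\gamma_u}}=\frac1{\cosh(\gamma_u/2)}\le1.$$
Let $t_u=w_u/(\alpha\gamma_u)\in[\alpha^{-2},1]$. The event $\sum_uw_uX_u\le0$ is the same as $\prod_uZ_u^{t_u}\ge1$. By Markov's inequality, independence, and the concavity of $z\mapsto z^{t_u}$, its probability is at most
$$\prod_uE\big[Z_u^{t_u}\big]\ \le\ \prod_uE[Z_u]^{t_u}\ \le\ \prod_u\cosh(\gamma_u/2)^{-1/\alpha^2}.\qquad◀$$

The main theorem follows. Conditions (a) and (b) below are those of Theorem 8 and Corollary 10 of [5].

▶ **Theorem 3** (Exact reconstruction). *The algorithm satisfies*
$$\Pr[\hat\sigma\ne\sigma]\le\binom n2e^{-W/(9\alpha^2)}.$$
*In particular, for $c>18$, it outputs $\sigma$ with probability at least $1-n^{2-c/9}$ whenever $W\ge c\alpha^2\ln n$. This holds under either of the conditions*
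$$\text{(a)}\ \ \sum_u\min(\beta_u^2,1)\ge c\alpha^2\ln n,\qquad\qquad\text{(b)}\ \ \|\vec\beta\|\ge c\alpha^2\ln n.$$

**Proof.** Fix $i,j$ with $\sigma(i)<\sigma(j)$, and let $X_u=\operatorname{sgn}(\pi_u(j)-\pi_u(i))$. By Lemma 1, we may apply Lemma 2 with $\gamma_u=\beta_u$ and $w_u=\hat\beta_u$. Together with (1), it shows that $i$ fails to beat $j$ with probability at most $e^{-W/(9\alpha^2)}$. If no pair fails, then $r(i)=\sigma(i)-1$ for all $i$, and $\hat\sigma=\sigma$. A union bound gives the first claim.

The sum in (a) is at most $W$, term by term. Under (b) we have $\|\vec\beta\|\ge1$, and so
$$W=\sum_u\frac{\beta_u^2}{\max(1,\beta_u)}\ge\sum_u\frac{\beta_u^2}{\|\vec\beta\|}=\|\vec\beta\|.\qquad◀$$

The condition on $W$ covers cases that (a) and (b) both miss. For example, take $\alpha=1$, $n$ large, and $\lceil c\sqrt{\ln n}\,\rceil$ samples with parameter $\sqrt{\ln n}$. We next show that, for bounded $\alpha$, the condition is optimal up to a constant factor.

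▶ **Theorem 4.** *Let $\sigma$ be uniform in $S_n$. Any algorithm, even one given the exact parameters, outputs $\sigma$ with probability at most $\exp(-\lfloor n/2\rfloor e^{-W}/4)$. This tends to $0$ as $n\to\infty$ if $W\le(1-\epsilon)\ln n$ for a fixed $\epsilon>0$.*

**Proof.** Let $N=\lfloor n/2\rfloor$. Reveal to the algorithm the unordered pairs $A_\ell=\sigma^{-1}(\{2\ell-1,2\ell\})$ for $\ell=1,\dots,N$, and condition on them. Encode the two orders of each pair by $\pm1$. Let $\theta_\ell$ be the order of $A_\ell$ in $\sigma$, and let $x_{u\ell}$ be its order in $\pi_u$. The algorithm must find $\theta$, which is uniform in $\{-1,1\}^N$.

A sample $\pi_u$ is specified by the position sets $\pi_u(A_\ell)$ and the signs $x_{u\ell}$, and every choice of signs is possible. Each $A_\ell$ is consecutive in $\sigma$, so $\kappa(\pi_u,\sigma)$ equals $\sum_\ell[x_{u\ell}\ne\theta_\ell]$ plus a function of the position sets alone. Hence the position sets are independent of $(\theta,x)$. Moreover, given $\theta$, the vectors $x_\ell=(x_{1\ell},\dots,x_{m\ell})$ are independent with laws $P_{\theta_\ell}$, where
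$$P_\pm(y)=\prod_u\frac{e^{\pm\beta_uy_u/2}}{2\cosh(\beta_u/2)},\qquad y\in\{-1,1\}^m.$$
With $\mu=\sum_y\min(P_+(y),P_-(y))$, the success probability is therefore at most
$$\sum_x\max_\theta\prod_\ell\tfrac12P_{\theta_\ell}(x_\ell)=\Big(\tfrac12\sum_y\max(P_+(y),P_-(y))\Big)^N=(1-\mu/2)^N.$$
Since $\sum_y\max(P_+(y),P_-(y))\le2$, the Cauchy–Schwarz inequality gives
$$2\mu\ge\Big(\sum_y\sqrt{P_+(y)P_-(y)}\Big)^2=\prod_u\cosh(\beta_u/2)^{-2}\ge e^{-W}.$$
The last step uses $\cosh z\le\min(e^{z^2/2},e^z)$ for $z\ge0$. Thus $(1-\mu/2)^N\le\exp(-Ne^{-W}/4)$. ◀

Since $W\le\|\vec\beta\|^2$, the case $n=2$ contains the lower bound [5, Theorem 9].

## 5 Approximate Reconstruction

When $W$ is too small for exact reconstruction, the same vote may still order distant elements correctly. For an integer $k\ge1$, put
$$W_k=\sum_u\min(k^2\beta_u^2,k\beta_u)\ \ge\ \sum_u\min(k^2\beta_u^2,1).$$

▶ **Lemma 5.** *If $\sigma(j)-\sigma(i)\ge k$, then $i$ fails to beat $j$ with probability at most $e^{-W_k/(81\alpha^2)}$.*

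**Proof.** By Lemma 1, we may apply Lemma 2 to the signs in (2) with $\gamma_u=k\beta_u/3$ and $w_u=k\hat\beta_u/3$. Scaling all weights by $k/3$ does not change the vote. Now use (1) and $\sum_u\min(\gamma_u^2,\gamma_u)\ge W_k/9$. ◀

▶ **Theorem 6** (Approximate reconstruction). *For every integer $k\ge1$, with probability at least $1-\binom n2e^{-W_k/(81\alpha^2)}$, the algorithm of Section 4 satisfies*
$$|\hat\sigma(i)-\sigma(i)|\le2k-2\quad\text{for all }i.$$
*In particular, this holds with probability at least $1-n^{2-c/81}$ if $c>162$ and $\sum_u\min(k^2\beta_u^2,1)\ge c\alpha^2\ln n$.*

**Proof.** Take $\sigma$ to be the identity. By Lemma 5 and a union bound, with the stated probability $i$ beats $j$ whenever $j\ge i+k$. In that case
$$i-k\le r(i)\le i+k-2\quad\text{for all }i,$$
so $r(i)<r(j)$ whenever $j\ge i+2k-1$. Hence, in $\hat\sigma$, at most $2k-2$ larger elements precede $i$, and at most $2k-2$ smaller elements follow it. The difference of these two counts is $\hat\sigma(i)-i$. ◀

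Taking the least $k$ that satisfies the last condition gives [5, Theorem 20]. The algorithm does not depend on $k$, so this value need not be known.
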